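# Sharp Limits on the Number of Candidates in Cross-Validation Model Averaging for the Slope Function of a Generalized Functional Linear Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cross-validation model averaging is known to be asymptotically optimal for the conditional mean of a generalized functional linear model. We determine how far this property extends to the slope function. We assume a canonical link, independent bounded scores and regularly spaced eigenvalues $\lambda_j\sim j^{-a}$ with $a>1$. There are $M$ nested candidates built from sample principal components, where $(M\log n)^4=o(n)$ and $M$ is of larger order than a polynomially growing dimension $k$ that balances bias and variance. When $M^a/k^{a+1}\to\infty$, the integrated squared error of the averaged slope, multiplied by $n/M^a$, converges in distribution to a positive functional of the concave majorant of Brownian motion. Two sharp thresholds follow. If $a>4$ and $M\ge n^{1/(a+1)}$, then for every square integrable slope the estimator is consistent if and only if $M=o(n^{1/a})$. For slopes with regularly varying tails, it is asymptotically optimal if and only if $M=o(k^{1+1/a})$. Cross-validation selection keeps the rate $k^{a+1}/n$ throughout. For regularly varying tails, a two-stage averaging rule is optimal for both the mean and the slope.

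**Keywords:** generalized functional linear model; cross-validation; model averaging; slope function; lower bound; concave majorant

## 1. Introduction

A generalized functional linear model (GFLM) links a scalar response to a curve through a slope function (Müller and Stadtmüller 2005). The slope shows which parts of the curve affect the response, so it is often of as much interest as the fitted mean. It is also harder to estimate, because the covariance eigenvalues of the curve tend to zero. Minimax rates were obtained by Hall and Horowitz (2007) for the linear model and by Dou et al. (2012) for exponential families.

Zhang and Zou (2020) proposed to average nested principal component fits of a GFLM, with weights chosen by leave-one-out cross-validation (CV). One of their motivations was that selecting a single model can make coefficient estimates unstable. They proved that the CV weights are asymptotically optimal for the conditional mean when the approximation error is large and the dimensions are $o(n^{1/4})$. They also proved that the coefficients of each candidate are consistent for their pseudo-true values, provided that the Jacobian of the score is uniformly nonsingular. The averaged slope function was not studied.

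Optimality for prediction has since been extended in many directions. See Peng et al. (2025) and Peng (2025) for least squares with large candidate sets, Yu et al. (2025, 2026) for general losses and high dimensions, and Liu et al. (2026) for functional score models. For coefficients, Zhang (2015) and Zhang and Liu (2019) obtained consistency and limit distributions in linear models of fixed dimension. These results suggest that extra nested candidates do little harm. To our knowledge, no earlier result determines their effect on the averaged slope function.

We show that this effect can dominate the error. Under the conditions of Section 3, which include a canonical link, independent bounded scores, $\lambda_j\sim j^{-a}$ and $(M\log n)^4=o(n)$, we make three contributions. First, we show that superfluous candidates add an error of exact order $M^a/n$, and we find its limit distribution. When $a>4$, this makes the averaged estimator inconsistent at *every* slope once $M$ reaches order $n^{1/a}$, although CV selection from the same candidates is consistent. Second, for slopes with regularly varying tails, we find the exact range of $M$ in which the CV weights are optimal for the slope, and the limiting loss ratio at its boundary. Third, for the same slopes, we show that a preliminary selection step removes the problem.

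Several ideas used below come from earlier work. The relation between nested averaging and monotone shrinkage appears in Beran and Dümbgen (1998) and Chen et al. (2023). The latter authors also restrict averaging to models no larger than a selected one, which is the idea behind our two-stage rule. Concave majorants of Brownian paths (Groeneboom 1983) are known to describe monotone estimators on flat regions (Carolan and Dykstra 1999). Instability of unbiased risk estimation in linear inverse problems was studied by Cavalier and Golubev (2006) and Lucka et al. (2018). Those two papers concern the choice of one regularization parameter. In our setting that choice is stable, and the failure is caused by averaging.

Section 2 defines the estimators, Section 3 states the results, Section 4 gives examples and Section 5 concludes. The proofs are in Appendices A and B.

## 2. Model Averaging for the Slope Function

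### 2.1. The Generalized Functional Linear Model

Let $(X_i,y_i)$, $i=1,\dots,n$, be independent copies of $(X,y)$, with $X\in L^2[0,1]$ and

$$y_i=g(\eta_i)+e_i,\qquad \eta_i=\alpha+\langle X_i,\beta\rangle,\qquad \mathbf E(e_i\mid X_i)=0 .$$

The intercept $\alpha$ and the slope $\beta\in L^2[0,1]$ do not depend on $n$.

Let $(\hat\lambda_j,\hat\phi_j)$ be the ordered eigenpairs of the sample covariance operator with divisor $n$, and put $z_{ij}=\hat\lambda_j^{-1/2}\langle X_i-\bar X,\hat\phi_j\rangle$. For $m=1,\dots,M$, the $m$th candidate maximizes the quasi-likelihood $\sum_i\{y_it_i-\psi(t_i)\}$, where $\psi'=g$, over predictors $t_i=u_0+\sum_{j\le m}u_jz_{ij}$. Its fitted predictor is $\hat\eta_{im}$ and its slope estimator is

$$\hat\beta_m=\sum_{j\le m}\hat u_j\hat\lambda_j^{-1/2}\hat\phi_j .$$

Let $\tilde\eta_{im}$ be the fitted predictor for unit $i$ when the $i$th term is removed from the quasi-likelihood. As in Zhang and Zou (2020), the principal components are computed once.

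### 2.2. Model Averaging Estimation

Let $\mathcal W_N$ be the set of probability vectors supported on $\{1,\dots,N\}$, and let $\mathbf 1_m$ put all weight on model $m$. The weight vector of Zhang and Zou (2020) is

$$\hat w\in\arg\min_{w\in\mathcal W_M}CV(w),\qquad CV(w)=\sum_{i=1}^n\Big\{y_i-g\Big(\sum_m w_m\tilde\eta_{im}\Big)\Big\}^2 .$$

The losses for the mean and for the slope are

$$L_n(w)=\sum_{i=1}^n\Big\{g(\eta_i)-g\Big(\sum_mw_m\hat\eta_{im}\Big)\Big\}^2,\qquad \ell_n(w)=\Big\|\sum_mw_m\hat\beta_m-\beta\Big\|^2 .$$

We compare $\hat w$ with two other rules. CV selection uses the smallest minimizer $\hat m$ of $CV(\mathbf 1_m)$ over $m\le M$. The two-stage rule uses

$$\check w\in\arg\min_{w\in\mathcal W_{\hat N}}CV(w),\qquad \hat N=\min\{M,\lceil\hat m\log n\rceil\}.$$

Our results hold for any measurable choice of minimizers.

## 3. Asymptotic Properties of the Averaged Slope

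### Notations and Conditions

**Condition 1.** *$X=\sum_j\lambda_j^{1/2}\zeta_j\phi_j$, where $\{\phi_j\}$ is an orthonormal basis of $L^2[0,1]$ and the $\zeta_j$ are independent and uniformly bounded, with mean zero and variance one.*

**Condition 2.** *For some $a>1$ and $c>0$, $j^a\lambda_j\to1$ and $\lambda_j-\lambda_{j+1}\ge cj^{-a-1}$ for all $j$.*

**Condition 3.** *$g$ is three times continuously differentiable on $\mathbb R$ with $g'>0$. Moreover, $\mathbf{Var}(y\mid X)=\sigma^2g'(\eta)$ for some $\sigma^2>0$, and $\mathbf E(e^8\mid X)$ is bounded.*

Write $\beta_j=\langle\beta,\phi_j\rangle$ and $T_m=\sum_{j>m}\beta_j^2$.

**Condition 4.** *The integers $k=k_n$ and $M=M_n$ satisfy $k\ge n^c$ for some $c>0$ and all large $n$, and*

$$T_k=O(k^{a+1}/n),\qquad k/M\to0,\qquad (M\log n)^4/n\to0 .$$

Condition 1 keeps the linear predictor bounded, and it excludes Gaussian curves. The spacing requirement in Condition 2 is that of Hall and Horowitz (2007). Condition 3 covers linear, logistic and Poisson regression.

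In Condition 4, $k^{a+1}/n$ is the order of the variance of $\hat\beta_k$, so $k$ components are enough to control the bias. Apart from the logarithm, the upper bound on $M$ is that of Zhang and Zou (2020). They consider candidate sets in which bias dominates, whereas ours extend beyond the balancing dimension. Our results therefore limit extensions of their theorem and do not contradict it.

Define

$$c_s=\mathbf E\{g'(\eta)^s\}\quad(s=1,2,3),\qquad v=\sigma^2/c_1,\qquad \tau^2=1+c_1c_3/c_2^2 .$$

Let $W$ be a standard Brownian motion on $[0,1]$, and let $S$ be the right derivative of its least concave majorant. Put

$$V=v\tau^2\int_0^1t^a\{S(t)_+\}^2\,dt .$$

Since $\max W>0$, $S(t)\le\max W/t$ and $a>1$, we have $0<V<\infty$ almost surely.

**Theorem 1.** *Assume that Conditions 1–4 hold.*

*(i) $\ell_n(\hat w)=O_p\{(k^{a+1}+M^a)/n\}$.*

*(ii) If $M^a/k^{a+1}\to\infty$, then*

$$\frac{n}{M^a}\,\ell_n(\hat w)\xrightarrow{d}V .$$

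*(iii) $\hat m=O_p(k)$ and $\ell_n(\mathbf 1_{\hat m})=O_p(k^{a+1}/n)$.*

**Proof.** See Appendix B.1. □

**Corollary 1.** *Assume Conditions 1–3 with $a>4$, and let $M\ge n^{1/(a+1)}$ and $(M\log n)^4/n\to0$. For every $\beta\in L^2[0,1]$, we have $\ell_n(\mathbf 1_{\hat m})\xrightarrow{p}0$, whereas*

$$\ell_n(\hat w)\xrightarrow{p}0\quad\text{if and only if}\quad M^a/n\to0 .$$

*If $M^a/n\to\infty$, then $\ell_n(\hat w)\xrightarrow{p}\infty$.*

**Proof.** Let $k$ be the smallest integer $m\ge n^{1/(2a+2)}$ with $T_m\le m^{a+1}/n$. Since $T_m\to0$, we have $k^{a+1}/n\to0$, and Condition 4 holds. Parts (i) and (iii) of Theorem 1 give the consistency statements. Part (ii) applies along any subsequence on which $M^a/n$ is bounded away from zero, and gives the rest. □

To compare $\hat w$ with the best possible weights, we need a regular tail.

**Condition 5.** *$T_m$ is regularly varying with index $-\nu<0$, and $k=\min\{m\ge1:T_m\le m^{a+1}/n\}$.*

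Under Condition 5, $k=n^{1/(a+\nu+1)+o(1)}$ and $T_k\sim k^{a+1}/n$. For example, $|\beta_j|\sim j^{-b}$ gives $\nu=2b-1$. Then $k^{a+1}/n$ has order $n^{-(2b-1)/(a+2b)}$, the rate of Hall and Horowitz (2007) and Dou et al. (2012). Define

$$\pi(t)=\nu t^{-a-\nu-1},\qquad I_p=\int_0^\infty t^p\,\frac{v\pi(t)}{v+\pi(t)}\,dt,\quad p\in\{0,a\}.$$

**Theorem 2.** *Assume that Conditions 1–5 hold.*

*(i) $\inf_{\mathcal W_M}\ell_n=\{I_a+o_p(1)\}k^{a+1}/n$ and $\inf_{\mathcal W_M}L_n=\{c_2I_0+o_p(1)\}k$.*

*(ii) If $M=o(k^2)$, then $L_n(\hat w)/\inf_{\mathcal W_M}L_n\xrightarrow{p}1$.*

*(iii) If $M^a/k^{a+1}\to R\in[0,\infty]$, then*

$$\frac{\ell_n(\hat w)}{\inf_{w\in\mathcal W_M}\ell_n(w)}\xrightarrow{d}1+\frac{RV}{I_a},$$

*where $R=\infty$ means divergence in probability. Hence $\hat w$ is asymptotically optimal for the slope if and only if $M=o(k^{1+1/a})$.*

**Proof.** See Appendix B.2. □

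**Theorem 3.** *Assume that Conditions 1–5 hold. Then*

$$\frac{\ell_n(\check w)}{\inf_{w\in\mathcal W_M}\ell_n(w)}\xrightarrow{p}1\qquad\text{and}\qquad\frac{L_n(\check w)}{\inf_{w\in\mathcal W_M}L_n(w)}\xrightarrow{p}1 .$$

**Proof.** See Appendix B.3. □

**Remark 1.** The order $M^a/n$ has a simple informal explanation. Putting weight $\gamma$ on a model with about $M$ useless components raises the expected criterion by about $M\gamma^2$, but adds a fluctuation of size $\sqrt M\gamma$. Selection allows only $\gamma\in\{0,1\}$ and rejects the model. Averaging chooses $\gamma$ of order $M^{-1/2}$. This adds only $O_p(1)$ to $L_n$, but it adds a term of order $1/(n\lambda_M)$ to $\ell_n$.

**Remark 2.** The lower bounds hold at each fixed slope satisfying the conditions. By Theorem 3, they come from the CV weights and not from the class of averaged estimators.

## 4. Examples

Both examples use the logistic link, $\lambda_j=j^{-a}$, and scores uniform on $[-\sqrt3,\sqrt3]$.

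### 4.1. Example I: Optimal Prediction with a Divergent Slope

Let $a=6$ and $\beta_j=1/j$, so that $k\sim n^{1/8}$. Take $M=\lfloor n^b\rfloor$ with $1/8<b<1/4$. For all these values of $b$, $\hat w$ is asymptotically optimal for the mean, and CV selection has slope loss of order $n^{-1/8}$. Table 1 gives the slope loss of $\hat w$.

**Table 1.** Slope loss of CV model averaging in Example I.

| Exponent | Order of $\ell_n(\hat w)$ | Behavior |
|---|---|---|
| $1/8<b<7/48$ | $n^{-1/8}$ | asymptotically optimal |
| $b=7/48$ | $n^{-1/8}$ | loss ratio converges to $1+V/I_6$ |
| $7/48<b<1/6$ | $n^{6b-1}$ | consistent, slower than selection |
| $b=1/6$ | $1$ | loss converges to $V$ |
| $1/6<b<1/4$ | $n^{6b-1}$ | loss diverges |

### 4.2. Example II: Slowly Decaying Eigenvalues

Let $a=2$, the decay rate of the eigenvalues of Brownian motion, and let $\beta_j=j^{-3}$. The best slope loss has order $n^{-5/8}$, and the optimality threshold for $M$ has order $n^{3/16}$. With $M=\lfloor n^{2/9}\rfloor$, we have $n^{5/9}\ell_n(\hat w)\xrightarrow{d}V$, while selection and the two-stage rule keep the rate $n^{-5/8}$.

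## 5. Concluding Remarks

Under Conditions 1–5, the optimality of CV model averaging extends from the mean to the slope exactly when $M=o(k^{1+1/a})$. With many more candidates, the slope error is governed by the smallest retained eigenvalue. Shortening the candidate list by a selection step restores optimality.

Our proofs do not cover noncanonical links, dependent or unbounded scores, or $M$ of order $n^{1/4}/\log n$ and above. In particular, for $a\le4$ the value $M=n^{1/a}$ lies outside our range, and we do not prove inconsistency in that case.

## Appendix A. Lemmas and Proofs

Conditions 1–4 are assumed throughout, and all arguments are valid along subsequences. The letters $c,C$ denote positive constants. Inequalities between random quantities hold with probability tending to one. A term $O_p(a_n)$, with $a_n$ possibly random, has norm at most $a_n$ times a tight random variable that does not depend on the indices $i,j,l,m$. Noninteger indices are rounded down. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

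Let $Q$ have rows $x_i^\top=n^{-1/2}(1,z_{i1},\dots,z_{iM})$. Its columns, indexed by $0,\dots,M$, are orthonormal. A subscript $[m]$ restricts a vector or matrix to the coordinates $0,\dots,m$, with zero padding where needed. Put

$$\theta=Q^\top\eta,\qquad r=\eta-Q\theta,\qquad b_m=\|\eta-Q\theta_{[m]}\|,\qquad \hat T_m=\|\beta\|^2-\sum_{j\le m}\langle\beta,\hat\phi_j\rangle^2 .$$

Write $\hat\eta_m=Q\hat\theta_m$ and $\tilde\eta_{im}=x_i^\top\hat\theta_m^{(-i)}$. For a weight vector $w$, let

$$\Delta=\Delta(w)=\sum_mw_m\hat\theta_m-\theta,\qquad \gamma_j=\sum_{m\ge j}w_m .$$

For $j\ge1$ we have $\theta_j=(n\hat\lambda_j)^{1/2}\langle\beta,\hat\phi_j\rangle$. Hence

$$b_m^2\le n\hat\lambda_m\hat T_m,\qquad n\ell_n(w)=\sum_{j=1}^M\frac{\Delta_j^2}{\hat\lambda_j}+n\hat T_M .\tag{A1}$$

Let $d_i=g'(\eta_i)$, $D=\mathrm{diag}(d_i)$, $H_s=Q^\top D^sQ$ and $\bar e_i=1+|e_i|$. Since $\eta_i$ is bounded, $cI\preceq H_s\preceq CI$. Define $A=Q^\top e$, $B=Q^\top De$ and

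$$Y_j=\theta_j+\frac{A_j}{c_1},\qquad U_j=\frac{A_jB_j}{c_1c_2}-v,\qquad U_j'=\frac{A_j^2}{c_1^2}-v .$$

Given the curves, each $A_j$ and $B_j$ has a bounded second moment.

Finally, let $\Lambda=\{M(k+\sqrt M)\}^{1/2}$, so that $k+\sqrt M=o(\Lambda)$ and $\Lambda=o(M)$. Put

$$J=\min\{m\ge1:b_m^2\le\Lambda\},\quad \delta_n=\frac{M^{3/2}\log^2n}{\sqrt n},\quad \kappa=\sqrt M\delta_n+b_M,\quad \rho=\sqrt M(1+b_M).$$

These quantities depend only on the curves, and $\sqrt M\delta_n\to0$.

The first lemma uses a relative perturbation argument of the kind developed by Jirak and Wahl (2023).

**Lemma A1.** *With suitable signs for the $\hat\phi_j$, the following hold.*

*(i) $\max_{j\le M}|\hat\lambda_j/\lambda_j-1|=o_p(1)$, and for all $i\le n$ and $j\le M$,*

$$|z_{ij}-\zeta_{ij}|+|\hat T_j^{1/2}-T_j^{1/2}|\le Cjn^{-1/2}\log^2n .$$

*(ii) $n\hat T_k\le Ck^{a+1}$, and $b_m^2\le Ck^{a+1}m^{-a}$ for $k\le m\le M$. Consequently $J\le k$, $\kappa^2=o_p(k)$ and $\rho=\sqrt M+o_p(k)$.*

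*(iii) $H_s=\mathrm{diag}(H_{s,[J]},\,c_sI)+O_p(\delta_n)$ for $s=1,2,3$.*

**Proof of Lemma A1.** (i) In the basis $\{\phi_j\}$, write the entries of the sample covariance as $(\lambda_j\lambda_l)^{1/2}(1_{\{j=l\}}+E_{jl})$. Put $\omega_j=\{\log(nj)\}^{1/2}$. By Hoeffding's inequality and a union bound, simultaneously for all $j,l\ge1$,

$$|\bar\zeta_j|\le C\omega_j/\sqrt n,\qquad |E_{jl}|\le C\omega_j\omega_l/\sqrt n .$$

Condition 2 gives $|\lambda_j-\lambda_l|\ge c|j^{-a}-l^{-a}|$. Splitting the sums at $l=j/2$ and $l=2j$, we obtain, for $j,m\le M$,

$$\sum_{l\ne j}\frac{\omega_l^2\lambda_l}{|\lambda_j-\lambda_l|}\le Cj\log^2n,\qquad \sum_{l\neq j}\Gamma_{jl}^2\le Cj^2\log^2n,\qquad \sum_{j\le m<l}\Gamma_{jl}^2\le Cm^2\log^3n,\tag{A2}$$

where $\Gamma_{jl}=\omega_j\omega_l(\lambda_j\lambda_l)^{1/2}/|\lambda_j-\lambda_l|$.

Let $u$ be a unit eigenvector, with eigenvalue $\lambda$, of a convex combination of the population and sample covariances. With $\Xi=\sum_l\omega_l\lambda_l^{1/2}|u_l|\in(0,\infty)$, the eigenvalue equation gives

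$$|\lambda-\lambda_l||u_l|\le Cn^{-1/2}\omega_l\lambda_l^{1/2}\,\Xi .\tag{A3}$$

Suppose that $\lambda=(\lambda_j+\lambda_{j+1})/2$ for some $j\le M$. Then $|\lambda-\lambda_l|\ge|\lambda_j-\lambda_l|/2$ for $l\ne j$, and $\lambda_j/|\lambda-\lambda_j|\le Cj$. By (A2) and (A3), $\Xi\le Cjn^{-1/2}(\log^2n)\,\Xi<\Xi$, which is impossible.

Ordered eigenvalues are continuous along the segment joining the two covariances, so they cannot cross these midpoints. Hence $|\hat\lambda_j-\lambda_l|\ge|\lambda_j-\lambda_l|/2$ for $j\le M$ and $l\ne j$. For $u=\hat\phi_j$ with $u_j\ge0$, (A2) and (A3) now give $\Xi\le2\omega_j\lambda_j^{1/2}u_j$. Substituting into (A3),

$$|\hat\lambda_j/\lambda_j-1|\le Cn^{-1/2}\log n,\qquad |u_l|\le Cn^{-1/2}\Gamma_{jl}\quad(l\ne j).$$

The bound for $z_{ij}=\sum_l(\lambda_l/\hat\lambda_j)^{1/2}u_l(\zeta_{il}-\bar\zeta_l)$ follows from (A2) and $1-u_j\le\sum_{l\ne j}u_l^2$.

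The projections on the first $m$ sample and population eigenfunctions have squared Hilbert–Schmidt distance $2\sum_{j\le m<l}\langle\hat\phi_j,\phi_l\rangle^2\le Cm^2n^{-1}\log^3n$. This gives the bound for $\hat T_m$.

(ii) Since $k\ge n^c$ and $a>1$, we have $k^2\log^4n=o(k^{a+1})$. The first two claims follow from (i), (A1) and $\hat T_m\le\hat T_k$. They imply $b_k^2\le Ck$, $b_M^2\le Ck(k/M)^a$ and $Mb_M^2\le Ck^2(k/M)^{a-1}$, which give the rest.

(iii) Define $Q^\circ$ as $Q$, with $\zeta_{ij}$ in place of $z_{ij}$, and let $\zeta=(1,\zeta_1,\dots,\zeta_M)^\top$. By (i), $\|Q-Q^\circ\|_F\le C\delta_n$. Entrywise variance bounds then give

$$H_s=\mathbf E\{g'(\eta)^s\zeta\zeta^\top\}+O_p(\delta_n),\qquad \theta/\sqrt n=\mathbf E(\eta\zeta)+O_p(\delta_n).$$

Put $\bar b_m^2=\sum_{j>m}\lambda_j\beta_j^2$. The second relation and $\bar b_M^2\le\lambda_kT_k=O(k/n)$ yield $\bar b_J\le b_J/\sqrt n+O_p(\delta_n)=O_p(\delta_n)$.

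Fix $m$, and let $u,u'$ be unit vectors with $u_{[m]}=0$. In $\mathbf E\{g'(\eta)^s(u^\top\zeta)(u'^\top\zeta)\}$, replace $\eta$ by $\eta^{(m)}=\alpha+\sum_{j\le m}\lambda_j^{1/2}\beta_j\zeta_j$. The two linear forms have bounded fourth moments, so by Hölder's inequality the change is at most $C\bar b_m$. By independence, the new expectation equals $\mathbf E\{g'(\eta^{(m)})^s\}u^\top u'=c_su^\top u'+O(\bar b_m)$. This bound is deterministic and holds for every $m$, so we may take $m=J$. □

In particular, all entries of $Q$ are bounded by $C/\sqrt n$.

**Lemma A2.** *Let $N\le M$ be deterministic, and let $l$ be a single index depending only on the curves. Then*

$$\max_{m\le N}\Big\{\Big|\sum_{J<j\le m}U_j\Big|+\Big|\sum_{J<j\le m}U'_j\Big|\Big\}=O_p(\sqrt N),$$

$$\max_{m\le M}\Big\{\Big|\sum_{l<j\le m}\theta_jA_j\Big|+\Big|\sum_{l<j\le m}\theta_jB_j\Big|\Big\}=O_p(b_l).$$

*Moreover, $W_n(t)=(v\tau\sqrt M)^{-1}\sum_{J<j\le tM}U_j$ converges weakly to $W$ on $[0,1]$.*

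**Proof of Lemma A2.** We use three published facts. Let the $\xi_i$ be independent, with mean zero, variance one and uniformly bounded eighth moments.

(a) $\mathbf E(u^\top\xi)^4\le C\|u\|^4$ and $\mathbf E(\xi^\top K\xi-\mathrm{tr}K)^4\le C\|K\|_F^4$ for all vectors $u$ and matrices $K$ (Whittle 1960).

(b) If partial sums satisfy $\mathbf E(S_m-S_l)^4\le(\sum_{l<j\le m}a_j)^2$ for all $l<m$, with $a_j\ge0$, then $\mathbf E\max_mS_m^4\le C(\sum_ja_j)^2$ (Móricz 1976).

(c) If $K$ is symmetric with zero diagonal and $\|K\|/\|K\|_F\to0$, then the standardized form $\xi^\top K\xi$ is asymptotically standard normal (de Jong 1987).

Condition on the curves and take $\xi_i=e_i/(\sigma d_i^{1/2})$. Let $F=\mathrm{diag}(f_j)$ have bounded entries that vanish for $j\le J$. Then

$$\sum_jf_jA_jB_j=\xi^\top K\xi,\qquad K=\sigma^2D^{1/2}QFQ^\top D^{3/2}.$$

Here $\|K\|\le C$, $\|K\|_F^2\le C\sum f_j^2$ and $\sum_iK_{ii}^2\le CM^2/n\to0$. The form $\sum f_jA_j^2$ has the same properties. By Lemma A1(iii), the conditional means of $U_j$ and $U_j'$ are $O_p(\delta_n)$ for $j>J$, and $N\delta_n=o(\sqrt N)$. The maximal bounds therefore follow from (a) and (b).

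The conditional variance of $\xi^\top K\xi$ is

$$\sigma^4\{\mathrm{tr}(FH_3FH_1)+\mathrm{tr}(FH_2FH_2)\}+o(1)=\sigma^4(c_1c_3+c_2^2)\sum f_j^2+o_p(M).$$

Take $f_j$ to be a step function of $j/M$ for $j>J$, and apply (c) to the symmetrized off-diagonal part of $K$. Since $J/M\to0$ in probability, the finite-dimensional distributions of $W_n$ converge to those of $W$. Fact (a) and Kolmogorov's criterion give tightness of the centered, linearly interpolated process. □

Put $q_{im}=\hat\eta_{im}-\tilde\eta_{im}$ and $t_m=\sum_id_ie_iq_{im}$.

**Lemma A3.** *(i) All full and leave-one-out fits exist and are unique. All entries of $Q\hat\theta_m$ and $Q\hat\theta_m^{(-i)}$ are bounded by $C$, and*

$$\|\hat\eta_m-\eta\|\le C(b_m+\|A_{[m]}\|),\qquad |q_{im}|\le Cm\bar e_i/n .$$

*(ii) For $m\ge J$,*

$$\hat\theta_m=\theta_{[J]}+H_{1,[J]}^{-1}A_{[J]}+(Y_j1_{\{J<j\le m\}})_j+O_p(\kappa).$$

*Consequently, uniformly over $w\in\mathcal W_M$,*

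$$(\Delta_j)_{j>J}=\big(\gamma_jA_j/c_1-(1-\gamma_j)\theta_j\big)_{j>J}+O_p(\kappa).\tag{A4}$$

*(iii) $t_m=O_p(m)$ for all $m$, and $t_m-t_J=vc_2(m-J)+O_p(M\delta_n)$ for $m\ge J$.*

**Proof of Lemma A3.** (i) The entries of $Q\theta_{[m]}$ are bounded, because $\sum_{j=1}^M|\theta_j|/\sqrt n\le\|\beta\|(\sum_{j\le M}\hat\lambda_j)^{1/2}\le C$.

Let $\Psi(u)=\min(u^2,|u|)$. Then $\Psi(u+u')\le4\Psi(u)+4\Psi(u')$, and convexity gives

$$\psi(t)-\psi(\eta_i)-g(\eta_i)(t-\eta_i)\ge c\Psi(t-\eta_i)\qquad\text{for all }t .$$

Let $h=h_{[m]}$ be such that $\theta_{[m]}+h$ has quasi-likelihood at least that of $\theta_{[m]}$. Comparing the two values gives $\sum_i\Psi(x_i^\top h)\le C(b_m^2+\|A_{[m]}\|\|h\|)$. Put $u=(m/n)^{1/2}\|h\|$. Since $|x_i^\top h|\le Cu$,

$$\|h\|^2/\max(1,u)\le C(b_m^2+\|A_{[m]}\|\|h\|).\tag{A5}$$

If $u>1$, this reads $u\le Cmb_m^2/n+C(m/n)^{1/2}\|A_{[m]}\|u$. Here $mb_m^2/n\le Cm\lambda_m\le C$ and $(M/n)^{1/2}\|A\|=o_p(1)$. Thus $u\le C$ in all cases.

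The superlevel set is therefore compact, and strict concavity gives a unique maximizer with bounded fitted predictors. The bound on $\|\hat\eta_m-\eta\|$ follows from (A5). The same proof works after deleting any observation, because $\max_i\|x_i\|^2\le1/2$ and $\max_i\bar e_i\|x_i\|=O_p(n^{1/8}\sqrt{M/n})=o_p(1)$.

Subtracting the full and leave-one-out score equations gives

$$\hat\theta_m-\hat\theta_m^{(-i)}=\bar H_{im}^{-1}x_{i,[m]}\{y_i-g(\hat\eta_{im})\},\qquad \bar H_{im}=\sum_{i'\ne i}\bar d_{i'}x_{i',[m]}x_{i',[m]}^\top\succeq cI,\tag{A6}$$

where $\bar d_{i'}$ is the average of $g'$ between the two fitted predictors for unit $i'$. This proves the bound on $q_{im}$. It also shows that $\max_{i,m}\|\hat\theta_m-\hat\theta_m^{(-i)}\|=o_p(1)$.

(ii) For $m\ge J$, (i) gives $\|\hat\eta_m-\eta\|^2=O_p(M)$. Expand the score equation

$$[Q^\top\{g(\hat\eta_m)-g(\eta)\}]_{[m]}=A_{[m]}$$

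using $\hat\eta_m-\eta=Q(\hat\theta_m-\theta)-r$. The quadratic remainder is at most $C(M/n)^{1/2}\|\hat\eta_m-\eta\|^2=O_p(\delta_n)$, and $\|Q^\top Dr\|\le Cb_M$. Therefore $[H_1(\hat\theta_m-\theta)]_{[m]}=A_{[m]}+O_p(\kappa)$. Lemma A1(iii) gives the stated expansion. Averaging it gives (A4), since models with $m\le J$ have no coordinates above $J$.

(iii) The first claim follows from (i). For $m\ge J$, we have $\|\bar d-d\|=O_p(\sqrt M)$ in (A6), and so

$$\|\bar H_{im}-H_{1,[m]}\|\le C(M/n)(\sqrt n\|\bar d-d\|+1)=O_p(\delta_n).$$

Replacing $y_i-g(\hat\eta_{im})$ by $e_i$ changes $t_m$ by at most $C(M/n)\|e\|\|\hat\eta_m-\eta\|=O_p(\delta_n)$. Entrywise variance bounds give $\|\sum_id_ie_i^2x_ix_i^\top-\sigma^2H_2\|_F=O_p(M/\sqrt n)$. Hence

$$t_m=\sigma^2\,\mathrm{tr}(H_{1,[m]}^{-1}H_{2,[m]})+O_p(M\delta_n),$$

and Lemma A1(iii) completes the proof. □

Because all predictors are bounded, $L_n(w)$ lies between two constant multiples of $\|\Delta(w)\|^2+b_M^2$. Also $L_n(\mathbf 1_k)=O_p(k)$.

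The next lemma expands both the criterion and its gradient. The gradient is needed because the weights of interest change the criterion by only $O_p(1)$. Put $G_m=-\frac12\partial CV/\partial w_m$.

**Lemma A4.** *Let $w$ be a random weight vector with $\|\Delta(w)\|^2=O_p(M)$. Then*

$$L_n(w)^{1/2}=\|H_2^{1/2}\Delta\|+O_p(\kappa),\tag{A7}$$

$$CV(w)=\|e\|^2+L_n(w)+O_p(\sqrt J\|\Delta\|+J+\rho),\tag{A8}$$

*and, for $J\le l<m\le M$,*

$$\frac{G_m-G_l}{c_2}=\sum_{l<j\le m}\{(1-\gamma_j)\theta_j^2+U_j-v\gamma_j\}+O_p\big(\sqrt M\kappa+b_J+\sqrt M\gamma_{l+1}\big).\tag{A9}$$

*Furthermore, any random $w\in\mathcal W_M$ with $CV(w)\le CV(\mathbf 1_k)$ satisfies*

$$\|\Delta(w)\|^2=O_p(k+\sqrt M).\tag{A10}$$

**Proof of Lemma A4.** Put $h=Q\Delta$ and $\tilde r=r+\sum_mw_mq_m$, where $q_m=(q_{im})_i$. The averaged full and leave-one-out predictors are $\eta+h-r$ and $\eta+h-\tilde r$. We have $\|h\|_\infty=O_p(M/\sqrt n)$ and, with products taken entrywise,

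$$\|\bar e\tilde r\|+\|\bar eh^2\|=O_p(\kappa),\qquad \|Q^\top\mathrm{diag}\{e_ig''(\eta_i)\}Q\|=O_p(M/\sqrt n).\tag{A11}$$

The first bound uses $\|\bar er\|=O_p(b_M)$ and Lemma A3(i). The second follows from entrywise variances. Taylor expansion of $g$ gives (A7).

*The criterion.* Expand each $\{y_i-g(\eta_i+h_i-\tilde r_i)\}^2$ at $\eta_i$, keeping the linear terms and the term in $h_i^2$. The sum of the remainders is at most

$$C\sum_i\bar e_i\{|\tilde r_i|(|h_i|+|\tilde r_i|)+|h_i|^3\}=O_p(\sqrt M\kappa).$$

Using (A11) and $e^\top Dr=O_p(b_M)$, we obtain

$$CV(w)=\|e\|^2+\Delta^\top H_2\Delta-2B^\top\Delta+2\sum_mw_mt_m+O_p(\sqrt M\kappa).$$

By Lemma A3(iii), $\sum_mw_mt_m=vc_2\sum_{j>J}\gamma_j+O_p(J+M\delta_n)$. By (A4),

$$B^\top\Delta=c_2\sum_{j>J}\gamma_j(v+U_j)-\sum_{j>J}(1-\gamma_j)\theta_jB_j+O_p(\sqrt J\|\Delta\|+\sqrt M\kappa).$$

The sequence $\gamma_j$ is monotone and lies in $[0,1]$. Summation by parts and Lemma A2 therefore bound $\sum\gamma_jU_j$ and $\sum(1-\gamma_j)\theta_jB_j$ by $O_p(\sqrt M)$. Together with (A7), this proves (A8).

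*The gradient.* We have $G_m=\chi^\top(Q\hat\theta_m-q_m)$, where

$$\chi_i=\{y_i-g(\eta_i+h_i-\tilde r_i)\}\,g'(\eta_i+h_i-\tilde r_i).$$

Taylor expansion gives

$$\chi_i=d_ie_i+\{e_ig''(\eta_i)-d_i^2\}h_i+O\{\bar e_i(|\tilde r_i|+h_i^2)\}.$$

By (A11), $Q^\top\chi=B-H_2\Delta+O_p(\kappa)$. Also $\|\chi-De\|=O_p(M)$ and $\|q_m\|=O_p(M/\sqrt n)$, so $\chi^\top q_m=t_m+O_p(\kappa)$. The vectors $B$, $\Delta$ and $(Y_j)_{j>J}$ have norm $O_p(\sqrt M)$. Lemmas A1(iii) and A3 thus yield

$$\frac{G_m-G_l}{c_2}=\sum_{l<j\le m}\{(B_j/c_2+\theta_j-\gamma_jY_j)Y_j-v\}+O_p(\sqrt M\kappa).$$

The summand equals

$$(1-\gamma_j)\theta_j^2+U_j-v\gamma_j-\gamma_jU_j'+\theta_j\{(1-2\gamma_j)A_j/c_1+B_j/c_2\}.$$

By summation by parts and Lemma A2, the last two terms have sums $O_p(\sqrt M\gamma_{l+1})$ and $O_p(b_J)$. This proves (A9).

*Localization.* Given the curves, symmetrization and the contraction inequality (Ledoux and Talagrand 1991) give, for every $t>0$,

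$$\mathbf E\sup\big\{|e^\top\{g(Qu)-g(\eta)\}|:\ \|Qu\|_\infty\le C,\ \|Qu-\eta\|\le t\big\}\le Ct\sqrt M ,$$

because the vectors $Qu-\eta$ lie in a fixed space of dimension at most $M+2$. Apply Markov's inequality at the radii $t=2^sK\sqrt M$, $s\ge0$, with thresholds $ct^2$. The exceptional probabilities sum to $O(1/K)$. It follows that, uniformly in $w$,

$$2\Big|e^\top\Big\{g\Big(\sum_mw_m\hat\eta_m\Big)-g(\eta)\Big\}\Big|\le L_n(w)/2+O_p(M).$$

By Lemma A3(i), replacing full fits by leave-one-out fits changes the residual sum of squares by $O_p(M)$, again uniformly in $w$. Hence

$$|CV(w)-\|e\|^2-L_n(w)|\le L_n(w)/2+O_p(M).$$

Thus $CV(w)\le CV(\mathbf 1_k)$ implies $\|\Delta(w)\|^2=O_p(M)$. We may now apply (A8) to $w$ and $\mathbf 1_k$. This gives $c\|\Delta\|^2\le O_p(k+\sqrt M)+O_p(\sqrt k)\|\Delta\|$, which proves (A10). □

**Lemma A5.** *Let $w$ minimize $CV$ over $\mathcal W_N$, where $N\in[k,M]$ may be random.*

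*(i) $\gamma_j\le C(k/j)^{a+1}+O_p(\rho)/j$ for $2k\le j\le M$.*

*(ii) If $N=M$, $k^{a+1}=O(M^a)$ and $b_M=o_p(1)$, then for each $\epsilon\in(0,1)$,*

$$M^{-a}\sum_{j>\epsilon M}\frac{\gamma_j^2A_j^2}{c_1^2\hat\lambda_j}\xrightarrow{d}V_\epsilon:=v\tau^2\int_\epsilon^1t^a\{S(t)_+\}^2dt .$$

**Proof of Lemma A5.** By (A10), expansion (A9) applies. The first-order conditions for a minimum on the simplex, which do not require convexity, are

$$G_m\ge G_l\qquad\text{whenever }w_m>0\text{ and }l\le N.\tag{A12}$$

(i) Suppose that $\gamma_j>0$. Let $m$ be the smallest index at least $j$ with $w_m>0$, and let $l=\lfloor j/2\rfloor$. Then $\gamma_{j'}\ge\gamma_j$ for all $j'\le m$. By (A9), (A12) and Lemma A2, $v\gamma_j(m-l)\le b_l^2+O_p(\rho)$. Now use $m-l\ge j/2$ and Lemma A1(ii).

(ii) In this case $\sqrt M\kappa+b_J=o_p(\sqrt M)$. For every fixed $\epsilon'>0$, we also have $b_{\epsilon'M}=O_p(1)$ and, by (i), $\gamma_{\epsilon'M}=O_p(M^{-1/2})$.

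Fix $t\in(0,1)$, and put $j=\lceil tM\rceil$ and $Z_n=\sqrt M\gamma_j/\tau$. The sequence $Z_n$ is tight. On $\{Z_n>0\}$, take $m$ as in (i), and apply (A9) and (A12) to all $l\in[\epsilon'M,j)$, where $\epsilon'<t$. This gives

$$\sup_{t\le u\le1}\{W_n(u)-Z_nu\}\ge\sup_{\epsilon'\le u\le t}\{W_n(u)-Z_nu\}-o_p(1)\qquad\text{on }\{Z_n>0\}.\tag{A13}$$

For the reverse inequality, let $l$ be the largest index below $j$ with $w_l>0$. It exists because $\gamma_j<1$, and $\gamma_{l+1}=\gamma_j$.

We claim that $l\ge J$. Otherwise $J\ge2$ and $\gamma_J=\gamma_j$. Projecting on the orthogonal complement of model $J-1$ then gives

$$\Big\|\sum_mw_m\hat\eta_m-\eta\Big\|\ge(1-\gamma_j)b_{J-1}-\gamma_j\max_{m\ge J}\|\hat\eta_m-\eta\|\ge\tfrac12\sqrt\Lambda-O_p(1).$$

By (A10), the left side is $o_p(\sqrt\Lambda)$, so this event has probability tending to zero.

Now $G_l\ge G_m$ for all $m\ge j$, and $\gamma_{j'}\le\gamma_j$ for $j'>l$. Dropping the nonnegative terms $(1-\gamma_{j'})\theta_{j'}^2$ in (A9) gives

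$$\sup_{0\le u\le t}\{W_n(u)-Z_nu\}\ge\sup_{t\le u\le1}\{W_n(u)-Z_nu\}-o_p(1).\tag{A14}$$

Let $(W,Z)$ be any subsequential weak limit of $(W_n,Z_n)$. By (A14), $W(u)-Zu$ attains its maximum in $[0,t]$, so $Z\ge S(t)$. If $Z>0$, then (A13) with $\epsilon'\downarrow0$ shows that the maximum is also attained in $[t,1]$, so $Z\le S(t-)$.

By Fubini's theorem, for almost every $t$ the function $S$ is almost surely continuous at $t$. For such $t$ we have $Z=S(t)_+$. The limit is a function of $W$, so the convergence holds jointly at finitely many such points. Since $\gamma_j$ is monotone, upper and lower Riemann sums give

$$vM^{-a}\sum_{j>\epsilon M}j^a\gamma_j^2\xrightarrow{d}V_\epsilon .$$

Finally, $A_j^2/c_1^2=v+U'_j$, and summation by parts gives $M^{-a}\sum_{j>\epsilon M}j^a\gamma_j^2U_j'=O_p(M^{-1/2})$. Since $j^a\hat\lambda_j\to1$ in probability uniformly on this range, (ii) follows. □

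## Appendix B. Proofs of the Theorems

### Appendix B.1. Proof of Theorem 1

Let $w$ be as in Lemma A5. For fixed $K\ge2$ and $\epsilon\in(0,1]$, put

$$\Omega(K)=\sum_{Kk<j\le M}\frac{\Delta_j^2}{\hat\lambda_j}+n\hat T_M,\qquad \Omega^\circ(\epsilon)=\sum_{\epsilon M<j\le M}\frac{\gamma_j^2A_j^2}{c_1^2\hat\lambda_j}.$$

Substitute (A4) into $\Omega(K)$. The bias terms, together with $n\hat T_M$, have squared weighted norm at most $n\hat T_{Kk}$. The remainder has squared weighted norm $O_p(M^a\kappa^2)=o_p(M^a)+O_p(n\hat T_M)$, by (A1).

By Lemma A5(i) and Markov's inequality, the noise terms with $Kk<j\le\epsilon M$ contribute at most

$$C\sum_{j>Kk}j^a(k/j)^{2a+2}A_j^2+O_p(\rho^2)\sum_{1\le j\le\epsilon M}j^{a-2}A_j^2=O_p\big(K^{-a-1}k^{a+1}+\epsilon^{a-1}M^a+n\hat T_M\big).$$

The triangle inequality now gives

$$\{\Omega(K)^{1/2}-\Omega^\circ(\epsilon)^{1/2}\}^2=O_p\big(n\hat T_{Kk}+K^{-a-1}k^{a+1}+\epsilon^{a-1}M^a\big)+o_p(M^a),\tag{A15}$$

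where the tightness bounds in the $O_p$ term do not depend on $K$ or $\epsilon$.

(i) By (A10) and $k^a\sqrt M\le k^{a+1}+k^{a-1}M$,

$$\sum_{1\le j\le2k}\Delta_j^2/\hat\lambda_j\le Ck^a\|\Delta\|^2=O_p(k^{a+1})+o_p(M^a).$$

Combine this with (A1) and (A15), taking $K=2$ and $\epsilon=1$.

(ii) By Lemma A1(ii), $b_M=o_p(1)$, so Lemma A5(ii) applies. The last display and (A15) give

$$\{nM^{-a}\ell_n(\hat w)\}^{1/2}=\{M^{-a}\Omega^\circ(\epsilon)\}^{1/2}+O_p(\epsilon^{(a-1)/2})+o_p(1).$$

Let $n\to\infty$ and then $\epsilon\downarrow0$. Since $V_\epsilon\uparrow V$, the claim follows.

(iii) Bound (A10) applies to $\mathbf 1_{\hat m}$. On $\{\hat m>k\}$, (A4) gives $\sum_{k<j\le\hat m}A_j^2/c_1^2=O_p(k+\sqrt M)$. By Lemma A2, this sum equals $v(\hat m-k)+O_p(\sqrt M)$. Thus $\hat m=O_p(k+\sqrt M)$.

It follows that, with probability tending to one,

$$\hat m\le M':=\min\{M,\max(k^2,\lceil M^{2/3}\rceil)\}.$$

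On this event, $\hat m$ is also the model selected from the first $M'$ candidates. The pair $(k,M')$ satisfies Condition 4, so we may replace $M$ by $M'$. Since $k\ge n^c$, a bounded number of repetitions reduces the problem to $M\le k^2$.

In that case $\hat m=O_p(k)$ and $\|\Delta(\mathbf 1_{\hat m})\|^2=O_p(k)$. By (A1),

$$n\ell_n(\mathbf 1_{\hat m})\le\|\Delta\|^2/\hat\lambda_{\max(\hat m,k)}+n\hat T_k=O_p(k^{a+1}).\qquad\square$$

### Appendix B.2. Proof of Theorem 2

By Condition 5 and Lemma A1(i), $n\hat T_{tk}/k^{a+1}\to t^{-\nu}$ in probability, locally uniformly in $t>0$. Hence $b_{tk}^2=O_p(k)$ for each $t>0$, and so $J=o_p(k)$. For fixed $0<\epsilon<K$, summation by parts also gives

$$k^{-1}\sum_{\epsilon k<j\le tk}\theta_j^2\xrightarrow{p}\int_\epsilon^t\pi(u)\,du,\qquad\text{uniformly in }t\in[\epsilon,K].$$

Put $f_w(t)=\gamma_{\lceil tk\rceil}$ and $f^*=\pi/(v+\pi)$. The square of the main term in (A4) is

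$$(1-\gamma_j)^2\theta_j^2+v\gamma_j^2+\gamma_j^2U_j'-2\gamma_j(1-\gamma_j)\theta_jA_j/c_1 .$$

The coefficients have total variation bounded uniformly in $w$. By Lemma A2, the last two terms therefore have weighted sums $O_p(\sqrt k)$ over $\epsilon k<j\le Kk$. Also $\kappa^2=o_p(k)$. Completing the square, we obtain, for $p\in\{0,a\}$ and uniformly over $\mathcal W_M$,

$$k^{-p-1}\sum_{\epsilon k<j\le Kk}j^p\Delta_j^2=\int_\epsilon^Kt^p\Big\{\frac{v\pi}{v+\pi}+(v+\pi)(f_w-f^*)^2\Big\}dt+o_p(1).\tag{A16}$$

When $\|\Delta(w)\|^2=O_p(k)$, (A7) and Lemma A1(iii) give

$$L_n(w)=\Delta_{[J]}^\top H_2\Delta_{[J]}+c_2\sum_{j>J}\Delta_j^2+o_p(k).\tag{A17}$$

For use in Theorem 3, we prove (i), (ii) and the case $R=0$ of (iii) with $\mathcal W_N$ in place of $\mathcal W_M$. Here $N\le M$ may be random and $N/k\to\infty$ in probability. We write $\hat w$ for the minimizer of $CV$ over $\mathcal W_N$.

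(i) A minimizer of $L_n$ has $\|\Delta\|^2=O_p(k)$, by comparison with $\mathbf 1_k$. Both lower bounds follow from (A1), (A16) and (A17), on letting $\epsilon\downarrow0$ and $K\uparrow\infty$.

For the upper bounds, take the weights with

$$\gamma_j=1\ \ (j\le\epsilon k),\qquad \gamma_j=f^*(j/k)\ \ (\epsilon k<j\le Kk),\qquad \gamma_j=0\ \ (j>Kk).$$

They belong to $\mathcal W_N$, because $f^*$ is decreasing. By Lemma A3(ii),

$$\|\Delta_{[\epsilon k]}\|^2\le C\|A_{[\epsilon k]}\|^2+o_p(k)=O_p(\epsilon k)+o_p(k).$$

The coordinates above $Kk$ contribute at most $Cb_{Kk}^2\le CK^{-a-\nu}k$ to (A17). Together with $n\hat T_M$, they contribute $n\hat T_{Kk}\le CK^{-\nu}k^{a+1}$ to $n\ell_n$. Apply (A16) to the remaining coordinates, and let $\epsilon\downarrow0$ and $K\uparrow\infty$.

(ii) If $M=o(k^2)$, then $\rho=o_p(k)$, and $\|\Delta(\hat w)\|^2=O_p(k)$ by (A10). The error in (A8) is thus $o_p(k)$, both at $\hat w$ and at a minimizer of $L_n$. Hence $L_n(\hat w)=\{c_2I_0+o_p(1)\}k$.

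(iii) The case $R=\infty$ follows from (i) and Theorem 1(ii). Let $R<\infty$. Then $M=O(k^{1+1/a})=o(k^2)$, so (ii) applies.

Combine (ii) with (A17), and use (A16) with $p=0$ on intervals increasing to $(0,\infty)$. This shows that $\int_\epsilon^K(f_{\hat w}-f^*)^2dt=o_p(1)$ for every fixed $\epsilon$ and $K$. By (A16) with $p=a$,

$$k^{-a-1}\sum_{\epsilon k<j\le Kk}\frac{\Delta_j^2}{\hat\lambda_j}\xrightarrow{p}\int_\epsilon^Kt^a\frac{v\pi}{v+\pi}\,dt .$$

The coordinates $j\le\epsilon k$ contribute at most $C(\epsilon k)^a\|\Delta\|^2=O_p(\epsilon^ak^{a+1})$ to $n\ell_n(\hat w)$. It remains to treat $\Omega(K)$.

If $R=0$, then (A15) with its cutoff $\epsilon$ equal to one gives $\Omega(K)/k^{a+1}=O_p(K^{-\nu}+K^{-a-1})+o_p(1)$.

If $R>0$ and $N=M$, note that $\hat T_M\le\hat T_{Kk}$ for every fixed $K$. Thus $n\hat T_M=o_p(k^{a+1})$, and $b_M^2\le CM^{-a}n\hat T_M=o_p(1)$. Lemma A5(ii) gives $\Omega^\circ(\epsilon)/k^{a+1}\xrightarrow{d}RV_\epsilon$, and (A15) compares $\Omega^\circ(\epsilon)$ with $\Omega(K)$.

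In both cases, letting $n\to\infty$ and then $\epsilon\downarrow0$ and $K\uparrow\infty$ gives

$$n\ell_n(\hat w)/k^{a+1}\xrightarrow{d}I_a+RV .$$

The limit of the loss ratio follows from (i). The equivalence follows by passing to subsequences along which $M^a/k^{a+1}$ converges in $[0,\infty]$, since $V>0$ almost surely. □

### Appendix B.3. Proof of Theorem 3

By Theorem 1(iii), $\hat m=O_p(k)$ and $\hat T_{\hat m}\le\ell_n(\mathbf 1_{\hat m})=O_p(k^{a+1}/n)$. Since $n\hat T_{tk}/k^{a+1}\to t^{-\nu}$ for each $t>0$, the second bound implies $k/\hat m=O_p(1)$.

Therefore $\hat N/k\to\infty$ in probability, and with probability tending to one,

$$\hat N\le M':=\min\{M,\lceil k\log^2n\rceil\}.$$

The pair $(k,M')$ satisfies Condition 4, and $(M')^a/k^{a+1}\to0$ because $k\ge n^c$. Apply Appendix B.2 with $M'$ in place of $M$ and with $N=\hat N$. This gives

$$n\ell_n(\check w)=\{I_a+o_p(1)\}k^{a+1},\qquad L_n(\check w)=\{c_2I_0+o_p(1)\}k .$$

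By Theorem 2(i), these are also the minimal losses over the original set $\mathcal W_M$. □

## References

Beran, R., and L. Dümbgen. 1998. Modulation of estimators and confidence sets. *The Annals of Statistics* 26: 1826–56.

Carolan, C., and R. Dykstra. 1999. Asymptotic behavior of the Grenander estimator at density flat regions. *Canadian Journal of Statistics* 27: 557–66.

Cavalier, L., and Y. Golubev. 2006. Risk hull method and regularization by projections of ill-posed inverse problems. *The Annals of Statistics* 34: 1653–77.

Chen, X., J. Klusowski, and Y. S. Tan. 2023. Error reduction from stacked regressions. arXiv:2309.09880.

de Jong, P. 1987. A central limit theorem for generalized quadratic forms. *Probability Theory and Related Fields* 75: 261–77.

Dou, W. W., D. Pollard, and H. H. Zhou. 2012. Estimation in functional regression for general exponential families. *The Annals of Statistics* 40: 2421–51.

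Groeneboom, P. 1983. The concave majorant of Brownian motion. *The Annals of Probability* 11: 1016–27.

Hall, P., and J. L. Horowitz. 2007. Methodology and convergence rates for functional linear regression. *The Annals of Statistics* 35: 70–91.

Jirak, M., and M. Wahl. 2023. Relative perturbation bounds with applications to empirical covariance operators. *Advances in Mathematics* 412: 108808.

Ledoux, M., and M. Talagrand. 1991. *Probability in Banach Spaces*. Berlin: Springer.

Liu, S., C. Zhang, H. Zhang, R. Zhong, and J. Zhang. 2026. Model averaging estimation for partially linear functional score models. *Statistica Sinica* 36: 1043–67.

Lucka, F., K. Proksch, C. Brune, N. Bissantz, M. Burger, H. Dette, and F. Wübbeling. 2018. Risk estimators for choosing regularization parameters in ill-posed problems: Properties and limitations. *Inverse Problems and Imaging* 12: 1121–55.

Móricz, F. 1976. Moment inequalities and the strong laws of large numbers. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete* 35: 299–314.

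Müller, H.-G., and U. Stadtmüller. 2005. Generalized functional linear models. *The Annals of Statistics* 33: 774–805.

Peng, J. 2025. Mallows-type model averaging: Non-asymptotic analysis and all-subset combination. arXiv:2505.02637.

Peng, J., Y. Li, and Y. Yang. 2025. On optimality of Mallows model averaging. *Journal of the American Statistical Association*. arXiv:2309.13239.

Whittle, P. 1960. Bounds for the moments of linear and quadratic forms in independent variables. *Theory of Probability and Its Applications* 5: 302–5.

Yu, D., W. Li, and X. Zhang. 2026. Optimal model averaging for high-dimensional models and scaling law. arXiv:2612.20667.

Yu, D., X. Zhang, and H. Liang. 2025. Unified optimal model averaging with a general loss function based on cross-validation. *Journal of the American Statistical Association*. doi:10.1080/01621459.2025.2487215.

Zhang, H., and G. Zou. 2020. Cross-validation model averaging for generalized functional linear model. *Econometrics* 8: 7.

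Zhang, X. 2015. Consistency of model averaging estimators. *Economics Letters* 130: 120–23.

Zhang, X., and C.-A. Liu. 2019. Inference after model averaging in linear regression models. *Econometric Theory* 35: 816–41.
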